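# Eliminating Sure Weak Dominance Manipulation for Three Candidates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who does not know which of two voting methods will be used may be able to manipulate each of them, yet have no insincere ranking that helps her under both. Holliday and Pacuit proved that this happens for three candidates and any number $m\geq 4$ of voters when one method is Borda or weak Nanson, the other is Baldwin or strict Nanson, and sets of winners are compared by weak dominance. Their proof consists of two separate case analyses and a computer check. We give one short argument for all four pairs of methods, based on the signs of centered Borda scores, and replace the computer check with two profiles that can be checked by hand. The argument also applies with Black's method in place of Borda.

## 1 Introduction

With three or more candidates, the theorems of Gibbard [5], Satterthwaite [9], and Duggan and Schwartz [3] leave little room for a voting method that no voter can manipulate. These theorems concern a single method, known to the voters. If a voter knows only that the method belongs to some set, then a ranking that is sure to benefit her must do so under every method in the set. Elkind and Erdélyi [4] studied the computational complexity of manipulation under this kind of uncertainty. Holliday and Pacuit [7] showed that the uncertainty can make sure manipulation impossible.

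The main theorems of Holliday and Pacuit [7, Theorems 3.6 and 3.7] concern three candidates, at least four voters, and the weak dominance ordering of winning sets. They state that if $f$ is Borda or WeakNanson and $g$ is Baldwin or StrictNanson, then $f$ and $g$ can each be manipulated, but no change of a single voter's ranking manipulates both. The only earlier proofs we know of are those in [7]. For Borda, the proof goes through four claims, with further divisions into cases, and invokes the fact that three-candidate Borda cannot be manipulated from one unique winner to another [10, p. 57]. For WeakNanson, a separate proof distinguishes eight cases. The manipulability of the individual methods rests on base cases verified by computer.

In this paper, we prove both theorems at once. We keep an idea of Holliday and Pacuit (Claims 3 and 4 of their Appendix A and case 8 of their Appendix B): if the same candidate is the only one with a below average Borda score before and after the manipulation, then Baldwin and StrictNanson reduce to a majority vote between the other two. What is new is the way this candidate is found. Instead of classifying the possible rankings and winning sets, we take one new winner $x$ whom the manipulator prefers to one old winner $y$. Two inequalities show that neither $x$ nor $y$ is below average in either profile, which leaves the third candidate. No result from [7] or elsewhere is assumed.

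Section 2 defines the voting methods and records the two properties on which the argument depends. Section 3 proves the theorem and applies the argument to other pairs of methods. Section 4 concludes with the limits of the argument.

## 2 Preliminaries

Fix a set $C=\{a,b,c\}$ of *candidates* and a set of $m$ *voters*. A *$(3,m)$-profile* $\mathbf P$ gives each voter $i$ a strict linear order $\mathbf P_i$ on $C$, her *ranking*. We write rankings from best to worst, as in $abc$. The *margin* $Net_{\mathbf P}(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. For distinct $x$ and $y$, let $Maj_{\mathbf P}(x,y)$ be $\{x\}$, $\{x,y\}$, or $\{y\}$ according as this margin is positive, zero, or negative.

A *voting method* maps each profile to a nonempty *winning set* of candidates. For $x\in X\subseteq C$, the *Borda score of $x$ in $X$* is the sum, over all voters, of the number of members of $X$ that the voter ranks below $x$. The method **Borda** selects the candidates with the highest Borda score in $C$.

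The other three methods proceed in rounds, starting with $X=C$. If all members of $X$ have the same Borda score in $X$, then $X$ is the winning set. Otherwise the following candidates are removed from $X$, and a new round begins:

1. for **Baldwin**, those whose Borda score in $X$ is lowest;
2. for **StrictNanson**, those whose Borda score in $X$ is below the average;
3. for **WeakNanson**, those whose Borda score in $X$ is at most the average.

On the two versions of Nanson's method, see [8]. Once $X=\{x,y\}$, each of the three methods returns $Maj_{\mathbf P}(x,y)$.

It is standard to center Borda scores at zero (see, e.g., [2, 6], where the scale is twice ours). The average Borda score in $C$ is $m$, so we define the *centered score* $s_{\mathbf P}(x)$ to be the Borda score of $x$ in $C$ minus $m$. Equivalently, each voter gives $1$, $0$, and $-1$ points to her first, second, and third candidates. The three centered scores are integers with sum zero.

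**Fact 2.1.** Let $f$ be Borda or WeakNanson, and let $g$ be Baldwin or StrictNanson. For every profile $\mathbf P$:

- **(A)** If all centered scores are zero, then $f(\mathbf P)=C$. Otherwise $s_{\mathbf P}(x)\geq 1$ for every $x\in f(\mathbf P)$.
- **(B)** If exactly one candidate has a negative centered score, and $x,y$ are the other two, then $g(\mathbf P)=Maj_{\mathbf P}(x,y)$.

*Proof.* For (A), both methods select $C$ when the scores are all equal. Otherwise the highest centered score is positive, and only candidates with positive centered scores survive the first round of WeakNanson. For (B), the candidate with the negative score is both the unique lowest scorer and the only one below average. So both methods remove exactly that candidate in the first round. ∎

Since there may be ties, a voter needs a way of comparing sets of candidates.

**Definition 2.2.** For nonempty $X,Y\subseteq C$, we write $X>_{\mathbf P_i}Y$, and say that $X$ *weakly dominates* $Y$ for $i$, if both of the following hold:

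1. for all $x\in X$ and $y\in Y$, either $x=y$ or $x\,\mathbf P_i\,y$;
2. for some $x\in X$ and $y\in Y$, we have $x\,\mathbf P_i\,y$.

This is the relation written $>^{weak}_{\mathbf P_i}$ in [7].

## 3 Sure manipulation

A manipulation is sure if it pays off whichever of the possible methods is used. We follow the terminology of [7].

**Definition 3.1.** A set $S$ of voting methods is *susceptible to sure weak dominance manipulation for $(3,m)$* if there are a voter $i$ and $(3,m)$-profiles $\mathbf P$ and $\mathbf P'$, differing only in $i$'s ranking, such that $h(\mathbf P')>_{\mathbf P_i}h(\mathbf P)$ for every $h\in S$.

Two profiles suffice to show how each of the four methods can be manipulated on its own.

**Example 3.2.** Listing the voters' rankings in order, let

$$\mathbf Q=(abc,\ bca,\ cab,\ cba),\qquad \mathbf R=(abc,\ bca,\ cab,\ bca,\ cab).$$

Up to renaming voters and candidates, these profiles and three of the four changes of ranking below appear in [7, Examples 3.3 and 4.3]. The table lists the centered scores of $a,b,c$, the margins $Net(a,b)$, $Net(b,c)$, $Net(c,a)$, and the resulting winning sets. In every row exactly one score is negative, so the last column follows from (B).

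| Profile | Scores | Margins | Borda | WeakNanson | Baldwin, StrictNanson |
|---|---|---|---|---|---|
| $\mathbf Q$ | $-1,0,1$ | $0,0,2$ | $\{c\}$ | $\{c\}$ | $\{b,c\}$ |
| $\mathbf Q$, voter 1 submits $bac$ | $-2,1,1$ | $-2,0,2$ | $\{b,c\}$ | $\{b,c\}$ | $\{b,c\}$ |
| $\mathbf Q$, voter 4 submits $cab$ | $0,-1,1$ | $2,0,2$ | $\{c\}$ | $\{c\}$ | $\{c\}$ |
| $\mathbf R$ | $-1,0,1$ | $1,1,3$ | $\{c\}$ | $\{c\}$ | $\{b\}$ |
| $\mathbf R$, voter 1 submits $bac$ | $-2,1,1$ | $-1,1,3$ | $\{b,c\}$ | $\{b\}$ | $\{b\}$ |
| $\mathbf R$, voter 5 submits $abc$ | $0,1,-1$ | $1,3,1$ | $\{b\}$ | $\{b\}$ | $\{a\}$ |

In both profiles, the first voter gains under Borda and WeakNanson, since $\{b,c\}>_{abc}\{c\}$ and $\{b\}>_{abc}\{c\}$. The last voter gains under Baldwin and StrictNanson, since $\{c\}>_{cba}\{b,c\}$ and $\{a\}>_{cab}\{b\}$.

### 3.1 Four pairs of methods that eliminate sure manipulation

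In Example 3.2, a change that helps under Borda or WeakNanson never helps under Baldwin or StrictNanson. We now show that this holds in every three-candidate profile.

**Definition 3.3.** A set $S$ of voting methods *eliminates sure weak dominance manipulation for $(3,m)$* if every nonempty proper subset of $S$ is susceptible to such manipulation for $(3,m)$, while $S$ itself is not.

The example supplies the first half of this definition.

**Lemma 3.4.** If $m\geq4$ and $h$ is Borda, WeakNanson, Baldwin, or StrictNanson, then $\{h\}$ is susceptible to sure weak dominance manipulation for $(3,m)$.

*Proof.* Start with $\mathbf Q$ if $m$ is even and $\mathbf R$ if $m$ is odd. Add pairs of voters with rankings $abc$ and $cba$ until there are $m$ voters. For each $X\subseteq C$, such a pair adds the same amount to all Borda scores in $X$. Hence the winning sets in Example 3.2 are unchanged, and the same manipulations succeed. ∎

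The next statement combines Theorems 3.6 and 3.7 of [7].

**Theorem 3.5** (Holliday and Pacuit). Let $f$ be Borda or WeakNanson, and let $g$ be Baldwin or StrictNanson. For every $m\geq 4$, the set $\{f,g\}$ eliminates sure weak dominance manipulation for $(3,m)$.

*Proof.* By Lemma 3.4, it remains to show that $\{f,g\}$ is not susceptible. Let $\mathbf P$ and $\mathbf P'$ differ only in $i$'s ranking, and suppose that $f(\mathbf P')>_{\mathbf P_i}f(\mathbf P)$. Name the candidates so that $\mathbf P_i$ is $abc$, and write $s$ and $s'$ for the centered scores in $\mathbf P$ and $\mathbf P'$. Since $i$ gives $1,0,-1$ points to $a,b,c$ in $\mathbf P$, we have

$$s'(a)\leq s(a),\qquad |s'(b)-s(b)|\leq 1,\qquad s'(c)\geq s(c).\tag{1}$$

First, neither $f(\mathbf P)$ nor $f(\mathbf P')$ is $C$. If $f(\mathbf P)=C$, then weak dominance forces $f(\mathbf P')=\{a\}$, and (A) gives $s'(a)>0=s(a)$. If $f(\mathbf P')=C$, then it forces $f(\mathbf P)=\{c\}$, and (A) gives $s(c)>0=s'(c)$. Both conclusions contradict (1).

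By weak dominance, choose $x\in f(\mathbf P')$ and $y\in f(\mathbf P)$ with $x\,\mathbf P_i\,y$. As neither winning set is $C$, (A) gives $s'(x)\geq1$ and $s(y)\geq1$. Since $x\neq c$ and $y\neq a$, it follows from (1) that

$$s(x)\geq s'(x)-1\geq 0\qquad\text{and}\qquad s'(y)\geq s(y)-1\geq 0.\tag{2}$$

So in each profile, the centered scores of $x$ and $y$ are nonnegative and at least one is positive. The scores sum to zero, so in each profile the third candidate is the only one with a negative score. By (B),

$$g(\mathbf P)=Maj_{\mathbf P}(x,y)\qquad\text{and}\qquad g(\mathbf P')=Maj_{\mathbf P'}(x,y).$$

Finally, $i$ cannot gain in this majority vote. If $g(\mathbf P')>_{\mathbf P_i}g(\mathbf P)$, then $x\in g(\mathbf P')$ and $y\in g(\mathbf P)$. Since $i$ already ranks $x$ above $y$ in $\mathbf P$, this yields

$$0\leq Net_{\mathbf P'}(x,y)\leq Net_{\mathbf P}(x,y)\leq 0.$$

Then $g(\mathbf P')=g(\mathbf P)=\{x,y\}$, a contradiction, since $\{x,y\}$ does not weakly dominate itself. ∎

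### 3.2 Other pairs of methods

The proof that $\{f,g\}$ is not susceptible used nothing about the methods beyond (A) and (B), and it placed no restriction on $m$. It therefore establishes the following.

**Proposition 3.6.** Let $m\geq1$. If $f$ satisfies (A) and $g$ satisfies (B) on all $(3,m)$-profiles, then $\{f,g\}$ is not susceptible to sure weak dominance manipulation for $(3,m)$.

For example, **Black** [1] selects the *Condorcet winner*, the candidate with a positive margin over each other candidate, if there is one. Otherwise it selects the Borda winners.

**Corollary 3.7.** For every $m\geq 4$, pairing Black with either Baldwin or StrictNanson eliminates sure weak dominance manipulation for $(3,m)$.

*Proof.* Since $2s_{\mathbf P}(x)=\sum_{y\neq x}Net_{\mathbf P}(x,y)$, a Condorcet winner has a positive centered score. Hence Black inherits (A) from Borda, and Proposition 3.6 applies.

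By Lemma 3.4, it remains to show that Black alone is susceptible. In Example 3.2, Black selects $\{c\}$ in both $\mathbf Q$ and $\mathbf R$. When voter 1 submits $bac$, it selects $\{b,c\}$ and $\{b\}$, respectively, so she gains. The pairs of voters added in Lemma 3.4 change neither margins nor centered scores, so these manipulations extend to every $m\geq 4$. ∎

## 4 Conclusion

The two theorems of Holliday and Pacuit have a common explanation. With three candidates, a weak dominance manipulation of Borda or WeakNanson favors some $x$ over some $y$, neither of whom is below average before or after the change. Baldwin and StrictNanson then hold a majority vote between $x$ and $y$, in which the manipulator was already supporting $x$.

The proof also shows where the hypotheses are used. Weak dominance rules out a three-way tie, whereas a voter who compares sets by their best members can profit from creating such a tie under all four methods [7, Example 3.8]. The restriction to three candidates gives the one-point bounds in (2) and leaves only one candidate besides $x$ and $y$. With four candidates and three voters, all four methods can be manipulated at once [7, Example 3.9]. It would be interesting to find conditions as simple as (A) and (B) under which a small set of standard methods eliminates sure manipulation for more candidates.
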